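# Plain and Clipped Gradient Descent Provably Train Deep Reversible Networks at Any Width and from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence proofs for deep nonlinear networks usually need wide layers and a favourable initialization. We give one that needs neither. It applies to bias-free reversible residual networks with a scalar output and a learned exponential output scale, trained on linearly independent inputs. At every width and depth, and from every initialization, ReLU gradient flow drives the squared loss or the logistic loss to zero. With a sufficiently sharp smoothing of the ReLU, gradient descent, gradient clipping, regularized gradient clipping and shuffled SGD all reach any prescribed loss. For binary labels, fixed depth and bounded initial weights, they need polynomially many steps. One wide input layer extends the guarantees to general inputs. The proof uses homogeneity to show that training can be slow only near finitely many values of the loss, which bounds the length of the entire trajectory.

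## 1 Introduction

Tucat et al. (2024) proved that a regularized form of gradient clipping minimizes the squared loss of a deep network. Their proof rests on the PL\* inequality $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$, which Liu et al. (2022) established near a random initialization of a very wide network. They asked for guarantees covering ReLU activations and the cross-entropy loss. Their experiments raise a broader question, since they succeed on residual networks well outside the scope of the theorem:

*Can gradient methods be proved to train a deep nonlinear network when nothing keeps the network close to its linearization?*

The difficulty is a circularity. Even in favourable architectures of depth $L$, the available PL\* constant at distance $R$ from the initialization is only $R^{-O(L)}$. The usual argument then bounds the length of the trajectory by $R^{O(L)}$, which does not keep it within distance $R$. Large width, a small initial loss and specially chosen weights are all ways of forcing this argument to close.

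For reversible networks we replace the bound $R^{O(L)}$ by a multiple of $(\log R)^{3/2}$. The argument then closes for every initialization, by taking $R$ large.

### Summary of Results

We treat the following algorithms, for a loss $\mathcal L=\sum_{j=1}^n\mathcal L_j$.

**Definition 1 (Clipped gradient descent).** For $\eta,\gamma>0$ and $\delta\in[0,1]$, set
$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t),\qquad \eta_t=\eta\min\Big\{1,\max\Big\{\delta,\frac{\gamma}{\|\nabla\mathcal L(\theta_t)\|}\Big\}\Big\}.$$
The case $\delta=0$ is standard clipping (Zhang et al., 2020), $0<\delta<1$ is the $\delta$-GClip of Tucat et al., and $\delta=1$ is gradient descent.

**Definition 2 (Shuffled SGD).** In epoch $t$, partition the samples into batches in any way. Visit the batches in any order, and for each batch $S$ update $\theta\leftarrow\theta-\eta_t\sum_{j\in S}\nabla\mathcal L_j(\theta)$. Here $\theta_t$ denotes the parameter at the start of epoch $t$.

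Informally, our result is this: *on linearly independent inputs, these algorithms and their gradient flow train a deep reversible network of any width, wherever they start.* All layers are trained with the same step size, and no noise or regularization is added. To our knowledge, this is the first such guarantee for nonlinear networks of arbitrary depth and width.

### Organization

Section 2 states the theorems, and Section 3 gives examples that delimit them. Section 4 reviews earlier work. Section 5 contains the main proofs, and Section 6 lists what remains open. The appendices treat SGD epochs and the existence of the ReLU flow.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The full parameter $\theta$ is always treated as a vector. The entrywise product is $\odot$.

## 2 The Main Results

### 2.1 Networks, Losses and Constants

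**Definition 3 (Reversible network).** Fix a depth $L\ge1$, a width $m\ge1$, and numbers $|a|\le2$ and $0<|b|\le1$. For $x\in\mathbb R^d$, let
$$(h_0,h_1)=Ux,\qquad h_{l+1}=ah_l+bh_{l-1}+V_l\,\sigma(W_lh_l)\quad(1\le l\le L),\qquad f(\theta;x)=e^{s}\,\frac{\langle v,h_{L+1}\rangle}{\|v\|}.$$
The trained parameter $\theta$ consists of $U\in\mathbb R^{2m\times d}$, the matrices $V_l,W_l\in\mathbb R^{m\times m}$, $v\in\mathbb R^m\setminus\{0\}$ and $s\in\mathbb R$.

The choice $(a,b)=(0,1)$ gives the additive coupling layers of NICE and RevNets (Dinh et al., 2014; Gomez et al., 2017). The choice $(1+\kappa,-\kappa)$ gives the layers of momentum ResNets (Sander et al., 2021). The output layer is the exponential form of weight normalization (Salimans and Kingma, 2016). We initialize with $\|v_0\|=1$, which allows every nonzero output vector.

The activation $\sigma$ is either the ReLU or a *smoothed ReLU of sharpness $\beta$*. The latter means $\sigma(u)=\phi(\beta u)/\beta$, where $\phi\in C^2$ satisfies
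$$|\phi'|\le2,\qquad|\phi''|\le1,\qquad|\phi(u)-u\phi'(u)|\le1 .$$
Softplus, GELU and SiLU are valid choices of $\phi$.

The data are $(x_j,y_j)_{j\le n}$ with $\|x_j\|\le1$. Until Section 2.4 we assume that the Gram matrix of the inputs has smallest eigenvalue $\lambda>0$. This holds for almost every set of inputs when $d\ge n$. Write $f_j=f(\theta;x_j)$ and $\mathcal L_j=\ell_j(f_j)$, where either
$$\ell_j(u)=\tfrac12(u-y_j)^2\quad(y_j\in\mathbb R)\qquad\text{or}\qquad\ell_j(u)=\log(1+e^{-y_ju})\quad(y_j=\pm1).$$
The following finite set of loss values governs the proof:
$$\mathcal V=\Big\{\sum_{j\in S}\ell_j(0):S\subseteq\{1,\dots,n\}\Big\},\qquad N=|\mathcal V|.$$
For labels $\pm1$ we have $N=n+1$, with either loss. For integer labels $N\le1+\sum_jy_j^2$, and always $N\le2^n$.

Given an initialization $\theta_0$, let $B\ge1$ bound all $|y_j|$ and the initial values of $|s|$, $\|U\|_F$, $\|V_l\|$ and $\|W_l\|$. For the logistic loss, fix a target $\alpha\in(0,1]$ and let $\tau$ be the first time at which $\mathcal L\le\alpha$. For the squared loss, put $\alpha=1$ and $\tau=\infty$. Finally, choose $R\ge2$ such that
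$$R\ \ge\ 8000\,N\sqrt{n/\lambda}\,(\log Q)^{3/2},\qquad\text{where}\quad P=\Big(\frac{3R^2}{|b|}\Big)^{L},\quad Q=\frac{n\,e^{3B^2}P}{\lambda\alpha}.\tag{1}$$
Such an $R$ always exists, because $\log Q$ grows only logarithmically in $R$. One may take
$$R=\tilde O\big(N\sqrt{n/\lambda}\,(L+B^2)^{3/2}\big),$$
where $\tilde O$ hides powers of logarithms of $n,N,L,B,1/\lambda,1/\alpha$ and $1/|b|$. The width does not appear in (1). For fixed $L$, $B$ and $b$, the number $Q$ is polynomial in $n,N,1/\lambda$ and $1/\alpha$.

### 2.2 Theory for ReLU Gradient Flow

For the ReLU, a *backpropagation gradient* is a vector obtained from the chain rule by giving each occurrence of $\sigma'(0)$ some value in $[0,1]$. A *gradient flow* is a locally Lipschitz curve such that $-\theta'(t)$ is a backpropagation gradient of $\mathcal L$ at $\theta(t)$ for almost every $t\ge0$.

**Theorem 2.1 (ReLU gradient flow converges from every initialization).** *Let $\sigma$ be the ReLU. For every width, depth and initialization, a gradient flow exists. Every gradient flow satisfies, for all finite $t\le\tau$,*
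$$\mathcal L(\theta(t))\le\mathcal L(\theta_0)\,e^{-t/Q^6},\qquad\int_0^t\|\theta'\|\le R.\tag{2}$$
*Consequently $\mathcal L(\theta(t))\to0$ for both losses. For the squared loss, $\theta(t)$ converges to a global minimizer.*

### 2.3 Theory for Plain, Clipped and Stochastic Gradient Descent

**Theorem 2.2 (Gradient methods converge from every initialization).** *Let $\sigma$ be a smoothed ReLU of sharpness $\beta\ge\sqrt m\,Q^3$. Let each step be a full gradient step or an epoch of shuffled SGD, with step sizes $0<\eta_t\le1/(\beta Q^{50})$ chosen in any way. Then, for all finite $t\le\tau$,*
$$\mathcal L(\theta_t)\le\mathcal L(\theta_0)\exp\Big(-\frac1{2Q^6}\sum_{i<t}\eta_i\Big),\qquad\sum_{i<t}\|\theta_{i+1}-\theta_i\|\le R.\tag{3}$$
*In particular, the algorithm of Definition 1 with $\eta=1/(\beta Q^{50})$ reaches loss at most $\varepsilon$ within*
$$\Big\lceil\frac{2\beta Q^{56}}{c}\log\frac{Q^4}{\varepsilon}\Big\rceil\ \text{ steps},\qquad c=\min\{1,\max\{\delta,\gamma Q^{-14}\}\}.$$
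*Here $\varepsilon\in(0,1]$ is arbitrary for the squared loss, and $\varepsilon=\alpha$ for the logistic loss. The same bound with $c=1$ counts the epochs of shuffled SGD with step size $\eta$.*

**Remark.** Sharpness is equivalent to input scale. The network with activation $\phi(\beta\,\cdot)/\beta$ on inputs $x_j$ equals the network with activation $\phi$ on inputs $\beta x_j$, with $s$ shifted by $-\log\beta$. Their gradient steps also coincide. So the theorem covers the ordinary GELU on rescaled inputs.

**Remark.** We have not optimized the exponents. The time bound is exponential in depth, a dependence that already occurs for narrow linear networks (Shamir, 2019). The length bound is polynomial in depth.

### 2.4 General Inputs

We now drop linear independence. Let $\lambda_0$ be the smallest eigenvalue of the matrix with entries $\mathbb E[\tanh\langle g,x_j\rangle\tanh\langle g,x_k\rangle]$, where $g\sim\mathcal N(0,I_d)$. It is positive whenever the inputs are unit vectors and no two are parallel (Du et al., 2019).

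**Theorem 2.3 (One wide layer suffices).** *Suppose $\lambda_0>0$, and define $R,Q$ using $\lambda=\lambda_0/8$. Feed the network $\tanh(Ax)/\sqrt M$ in place of $x$, where $A\in\mathbb R^{M\times d}$ starts with independent standard Gaussian entries and is trained with the other parameters. If $\zeta\in(0,1)$ and*
$$M\ge\max\big\{8n^2\lambda_0^{-2}\log(2n^2/\zeta),\ nR^2/\lambda\big\},$$
*then with probability at least $1-\zeta$ the bounds (2) and all conclusions of Theorem 2.2 hold, under their respective conditions on the activation and step sizes. They hold simultaneously for every width $m$ and every initialization of the other parameters bounded by $B$.*

For binary labels and bounded $B$, width $M=\tilde O(n^4L^3/\lambda_0^2)$ suffices. The remaining layers may have $m=1$.

## 3 Examples That Delimit the Results

**There is no global PL\* inequality, and $b\ne0$ is needed.** Take the squared loss, $\phi=\mathrm{GELU}$, $m=d=n=1$, $x_1=y_1=1$ and $L=2$. Set $U=0$, $s=0$ and $v=W_1=W_2=1$. All hidden states vanish, so $\mathcal L=\frac12$ and only the gradient in $U$ can be nonzero. With $\mu_l=a+V_l/2$, that gradient is $-(b\mu_2,\ \mu_1\mu_2+b)$.

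Choosing $\mu_2=1/k$ and $\mu_1=-bk$ gives $\|\nabla\mathcal L\|=|b|/k$. For $b\neq0$, the gradient is therefore arbitrarily small at loss $\frac12$. For $b=0$, this is a critical point from which gradient descent never moves.

**The tangent kernel changes by an unbounded factor.** Take the squared loss, $\phi=\mathrm{GELU}$, orthonormal inputs, labels $\pm1$ and $U_0=0$. The initial kernel $(\langle\nabla f_j,\nabla f_k\rangle)_{j,k}$ is a multiple of the identity, with norm bounded independently of $n$. Since $\partial_sf_j=f_j$, the kernel at the limit of training dominates $yy^\top$. Its norm is then at least $n$.

**The feature-learning scaling is included.** Fix $d$, take $s_0=0$, and give $U,V_l,W_l$ centred Gaussian entries of variance proportional to $1/m$. With one common step size, this is the maximal update scaling of Yang and Hu (2021). With high probability $B$ is independent of $m$, so Theorem 2.1 gives a width-independent rate at every initialization scale.

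## 4 Related Works

**Literature Review of Convergence Near the Initialization.** Du et al. (2019), Liu et al. (2022) and Tucat et al. (2024) keep the tangent kernel nearly constant by taking every hidden layer wide. Nguyen and Mondelli (2020) need only one wide layer. Chatterjee (2022) allows narrow layers and assumes linearly independent inputs, as we do. These two results are the closest to ours, and both impose conditions on the initial weights that let a local PL argument close. For residual networks, Marion et al. (2024) and Barboni et al. (2024) use local PL inequalities together with conditions on the width or the initial loss.

**Review of Theory Outside the Kernel Regime.** Brutzkus et al. (2018) treat two-layer leaky ReLU networks on linearly separable data. Chen et al. (2022) obtain linear rates with feature learning when one wide hidden layer is trained. Chizat and Bach (2018), Chen et al. (2025) and Petit et al. (2026) prove global optimality at infinite width, assuming that training converges. Tsipory et al. (2026) show that Langevin dynamics on wide deep networks reaches a loss floor that can be made small. Wang (2026) and Mu and Klabjan (2026) allow general initializations and conclude approximate stationarity. Lyu and Li (2020), and Morwani and Ramaswamy (2020) for exponential weight normalization, study homogeneous classifiers once the data are already separated.

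**Review of the Tools Used.** Nguyen and Hein (2017), among others, exclude bad critical points using independent inputs and injective backpropagation. Our conserved quantity is a variant of the balancedness law of Du et al. (2018). Bounding length by integrating a gradient inequality is the method of Łojasiewicz and of Kurdyka (1998). Sharply smoothed ReLUs were used by Chatterji et al. (2021). The new step is inequality (6) below and its combination with the conservation law.

## 5 Proof of the Main Results

### 5.1 Preparatory Lemmas

Let $z_j$ be the vector multiplied by $U$. Thus $z_j=x_j$ in Theorems 2.1 and 2.2, and $z_j=\tanh(Ax_j)/\sqrt M$ in Theorem 2.3. We use only the following property.

**(Z)** Each $z_j$, and its first two derivatives along any unit direction in parameter space, have norm at most $1$. Whenever $\|\theta-\theta_0\|\le R$, the Gram matrix of the $z_j$ has smallest eigenvalue at least $\lambda$.

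Put $\rho=0$ for the ReLU and $\rho=\sqrt m/\beta\le Q^{-3}$ for a smoothed ReLU. For the ReLU, $\nabla$ denotes any backpropagation gradient. Since $\lambda,\alpha\le1$, condition (1) gives
$$P\ge3R^2\ge6R,\qquad Q\ge20nP/\lambda\ge60R^2,\qquad\log Q\ge3B^2,\qquad R\ge2B+1 .$$

**Lemma 5.1 (Network estimates).** *Suppose $\|U\|_F,\|V_l\|,\|W_l\|\le R$ and $\|v\|\ge\frac12$. Then $\nabla_Uf_j=e^sp_jz_j^\top$ for a vector $p_j\in\mathbb R^{2m}$, and*
$$\|p_j\|\ge1/P,\qquad|f_j-e^s\langle p_j,Uz_j\rangle|\le\rho P^2e^s\|p_j\|,\qquad|f_j|\le e^sP^2.\tag{4}$$
*For a smoothed ReLU, also $\|\nabla f_j\|\le e^sP^6$ and $\|\nabla^2f_j\|\le\beta e^sP^{16}$. Moreover, $\mathcal L(\theta_0)\le Q^4$ for either activation.*

Define $C(\theta)=\|U\|_F^2-2s$. Call $\theta$ *admissible* if

- (A1) $\|\theta-\theta_0\|\le R/2$ and $\|v\|\ge1$;
- (A2) $e^s\le17Q^5$;
- (A3) $|C(\theta)-C(\theta_0)|\le1$;
- (A4) $\mathcal L(\theta)\le\mathcal L(\theta_0)$, and, for the logistic loss, $\mathcal L(\theta)\ge\alpha$.

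Every point within distance $\frac12$ of an admissible point satisfies the hypotheses of Lemma 5.1 and has $e^s\le Q^6$.

**Lemma 5.2 (Gradient inequalities).** *Let $K=20\sqrt{(n/\lambda)\log Q}$. At every admissible point,*
$$\|\nabla\mathcal L\|\ge\max\{1,e^s\}\sqrt{\mathcal L}\,/\,Q^3,\tag{5}$$
$$\|\nabla\mathcal L\|\ge\operatorname{dist}(\mathcal L,\mathcal V)\,/\,K,\tag{6}$$
$$|\langle\nabla C,\nabla\mathcal L\rangle|\le2\rho Q^2\|\nabla\mathcal L\|.\tag{7}$$

Inequality (5) is a PL\* inequality with a poor constant. Inequality (6) has a much better constant but degenerates at $N$ values of the loss. Combining them, we pay only for the logarithm of the poor constant.

**Lemma 5.3 (Length budget).** *Let $\psi(u)=\max\{\operatorname{dist}(u,\mathcal V)/K,\ \sqrt u/Q^3\}$. Then*
$$\int_0^{Q^4}\frac{du}{\psi(u)}\le\frac R{16}.$$

**Lemma 5.4 (Smoothness).** *For a smoothed ReLU and an admissible $\theta$,*
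$$\sum_j\|\nabla\mathcal L_j(\theta)\|\le\min\{Q^{14},\ Q^{15}\|\nabla\mathcal L(\theta)\|\}.$$
*Within distance $\frac12$ of $\theta$, each $\|\nabla^2\mathcal L_j\|$ is at most $H/n$, where $H=\beta Q^{30}$.*

The lemmas are proved in Section 5.5. Below we assume $\tau>0$, so that $\theta_0$ is admissible. If the loss ever equals zero, all gradients vanish and the trajectory stops. We therefore consider only times at which it is positive.

### 5.2 Proof of Theorem 2.1

Appendix B shows that a flow exists and that every flow satisfies $\mathcal L'=-\|\theta'\|^2$ almost everywhere. The gradient in $v$ is orthogonal to $v$, so $\|v(t)\|=1$.

Suppose the flow is admissible on $[0,t]$. By (7) with $\rho=0$, the quantity $C$ is constant there. By (5) and (6), $\|\theta'\|\ge\psi(\mathcal L)$. Hence
$$\int_0^t\|\theta'\|\le\int_0^t\frac{-\mathcal L'}{\psi(\mathcal L)}\le\frac R{16}$$
by Lemma 5.3. By (5) we also have
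$$(e^s)'\le e^s\|\theta'\|\le\frac{Q^3\|\theta'\|^2}{\sqrt{\mathcal L}}=-2Q^3\big(\sqrt{\mathcal L}\big)' ,$$
so $e^{s(t)}\le e^B+2Q^5\le3Q^5$.

Thus the distance bound in (A1), and the bounds (A2) and (A3), hold with slack. The other conditions hold automatically up to time $\tau$. By continuity, the flow is admissible up to time $\tau$. Now (5) gives $\mathcal L'\le-\mathcal L/Q^6$, and (2) follows.

For the squared loss, the curve has finite length, so it converges, and its limit has zero loss. For the logistic loss, (2) forces $\tau<\infty$. The flow does not depend on $\alpha$, and its loss is nonincreasing. Since $\alpha$ was arbitrary, the loss tends to zero. ∎

### 5.3 Proof of Theorem 2.2

We show by induction that $\theta_t$ is admissible for every $t<\tau$. Consider one step from an admissible $\theta_t$, and write
$$E_t=\mathcal L(\theta_t),\qquad g_t=\|\nabla\mathcal L(\theta_t)\|,\qquad d_t=\eta_tg_t.$$
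The step has the form
$$\theta_{t+1}-\theta_t=-\eta_t\big(\nabla\mathcal L(\theta_t)+e_t\big),\qquad\|e_t\|\le g_t/Q.\tag{8}$$
For a full gradient step $e_t=0$, and for an epoch this is proved in Appendix A. In particular $\|\theta_{t+1}-\theta_t\|\le2d_t$. Lemma 5.4 gives $d_t\le Q^{-36}$ and $\eta_tH\le Q^{-20}$.

*The loss.* By Taylor's theorem,
$$|E_{t+1}-E_t+d_tg_t|\le d_tg_t/Q+2Hd_t^2=(Q^{-1}+2\eta_tH)\,d_tg_t .$$
Therefore
$$\tfrac12d_tg_t\le E_t-E_{t+1}\le2d_tg_t.\tag{9}$$

*The length.* Let $u\in[E_{t+1},E_t]$. By (5), $\sqrt u/Q^3\le g_t$. By (6) and (9), $\operatorname{dist}(u,\mathcal V)/K\le g_t+2d_tg_t/K\le2g_t$. So $\psi(u)\le2g_t$, and (9) yields
$$d_t\le4\int_{E_{t+1}}^{E_t}\frac{du}{\psi(u)}.\tag{10}$$

*The output scale.* By (9) and (5),
$$\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{d_tg_t}{4\sqrt{E_t}}\ge\frac{d_te^{s_t}}{4Q^3}.$$
Since $e^{2d_t}-1\le4d_t$, it follows that
$$e^{s_{t+1}}-e^{s_t}\le16Q^3\big(\sqrt{E_t}-\sqrt{E_{t+1}}\big).\tag{11}$$

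*The conserved quantity.* The function $C$ is quadratic, and $\|\nabla C(\theta_t)\|\le2R+2$. By (7) and (8),
$$|C(\theta_{t+1})-C(\theta_t)|\le\frac{2d_t}Q+\frac{(2R+2)d_t}Q+4d_t^2\le\frac{d_t}R.\tag{12}$$

Now suppose $\theta_0,\dots,\theta_t$ are admissible, and sum these estimates. By (9), the intervals in (10) have disjoint interiors and lie in $[0,Q^4]$. Lemma 5.3 gives $\sum_{i\le t}d_i\le R/4$, so the total length is at most $R/2$. Each individual update of $v$ is orthogonal to the current $v$, so $\|v\|$ never decreases. This proves (A1) for $\theta_{t+1}$.

Summing (11) gives $e^{s_{t+1}}\le e^B+16Q^5\le17Q^5$, which is (A2). Summing (12) gives (A3). If $t+1<\tau$, then (9) gives (A4). This completes the induction and proves the length bound in (3).

By (9) and (5), $E_{t+1}\le(1-\eta_t/(2Q^6))E_t$ for $t<\tau$, which proves the loss bound in (3). Finally, $g_t\le Q^{14}$ for $t<\tau$, so Definition 1 has $\eta_t\ge c\eta$. Together with $E_0\le Q^4$, this gives the step count. ∎

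### 5.4 Proof of Theorem 2.3

It suffices to verify (Z). The bounds on $z_j$ and its derivatives follow from $|\tanh|,|\tanh'|,|\tanh''|\le1$ and $\|x_j\|\le1$.

Let $Z=[z_1,\dots,z_n]$. At initialization, each entry of $Z^\top Z$ is an average of $M$ independent variables in $[-1,1]$. By Hoeffding's inequality, all entries are within $\lambda_0/(2n)$ of their means, except with probability at most $2n^2e^{-M\lambda_0^2/(8n^2)}\le\zeta$. On this event, the smallest singular value of $Z$ is at least $\sqrt{\lambda_0/2}=2\sqrt\lambda$.

If $\|A-A_0\|_F\le R$, then $Z$ changes by at most $R\sqrt{n/M}\le\sqrt\lambda$ in Frobenius norm. Its smallest singular value therefore stays at least $\sqrt\lambda$. ∎

### 5.5 Proofs of the Lemmas

**Proof of Lemma 5.1.** Fix a sample and drop its index. Put $\xi_l=(h_l,h_{l+1})$, $u_l=W_lh_l$ and $\Gamma=3R^2/|b|$, so that $P=\Gamma^L$. With $D_l=aI+V_l\operatorname{diag}(\sigma'(u_l))W_l$, the Jacobian of $\xi_{l-1}\mapsto\xi_l$ and its inverse are
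$$J_l=\begin{pmatrix}0&I\\ bI&D_l\end{pmatrix},\qquad J_l^{-1}=\begin{pmatrix}-D_l/b&I/b\\ I&0\end{pmatrix}.$$
Since $\|D_l\|\le2+2R^2$, both have norm at most $\Gamma$. Set $p=(J_L\cdots J_1)^\top(0,v/\|v\|)$. Then $\nabla_Uf=e^spz^\top$ and $\|p\|\ge1/P$.

Next,
$$\xi_l-J_l\xi_{l-1}=\big(0,\ V_l[\sigma(u_l)-\sigma'(u_l)\odot u_l]\big)$$
has norm at most $R\rho$. Hence
$$\|\xi_l-J_l\cdots J_1\xi_0\|\le R\rho\sum_{i<l}\Gamma^i\le\rho P.$$
As $\xi_0=Uz$ and $1\le P\|p\|$, this proves the second bound in (4). It also gives $\|\xi_l\|\le P(R+1)\le P^2$, and so the third bound.

Both losses satisfy $\ell_j(u)\le(|u|+B)^2$. Therefore $\mathcal L(\theta_0)\le4ne^{2B}P^4\le Q^4$.

For the derivative bounds, let dots denote derivatives along a line of unit speed in parameter space. Then $\|\dot\xi_0\|,\|\ddot\xi_0\|\le R+2$. We use the following fact: if $r_0\le k$ and $r_l\le\Gamma r_{l-1}+k$ for some $k\ge0$, then $r_l\le2Pk\le P^2k$ for $l\le L$. First,
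$$\dot\xi_l=J_l\dot\xi_{l-1}+\big(0,\ \dot V_l\sigma(u_l)+V_l[\sigma'(u_l)\odot\dot W_lh_l]\big).$$
Since $\|\sigma(u_l)\|\le2\|u_l\|+\rho$, the last vector has norm at most $4RP^2+1\le P^3$. So $\|\dot\xi_l\|\le P^5$ and $\|\dot u_l\|\le P^2+RP^5\le P^6$. Second,
$$\ddot\xi_l=J_l\ddot\xi_{l-1}+\Big(0,\ 2\dot V_l[\sigma'(u_l)\odot\dot u_l]+V_l[\sigma''(u_l)\odot\dot u_l\odot\dot u_l]+2V_l[\sigma'(u_l)\odot\dot W_l\dot h_l]\Big).$$
The last vector has norm at most $4P^6+R\beta P^{12}+4RP^5\le\beta P^{13}$. So $\|\ddot\xi_l\|\le\beta P^{15}$.

The first two derivatives of $v/\|v\|$ have norms at most $1/\|v\|\le2$ and $6/\|v\|^2\le24$. Thus $w=e^sv/\|v\|$ satisfies $\|\dot w\|\le3e^s$ and $\|\ddot w\|\le29e^s$. From $f=\langle w,h_{L+1}\rangle$ we obtain
$$|\dot f|\le e^s(3P^2+P^5)\le e^sP^6,\qquad|\ddot f|\le e^s(29P^2+6P^5+\beta P^{15})\le\beta e^sP^{16}.\qquad∎$$

**Proof of Lemma 5.2.** By (A3), $\|U\|_F^2-2s\le(B+1)^2\le4B^2$. This inequality has two uses. It keeps the output scale away from zero, and with (A2) it makes $U$ only logarithmically large:
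$$s\ge-2B^2,\qquad\|U\|_F^2\le4B^2+12\log Q\le16\log Q.\tag{13}$$

Write $\ell_j'=\ell_j'(f_j)$ and $q_j=e^s\ell_j'p_j$. Then $\nabla_U\mathcal L=\sum_jq_jz_j^\top$. By (Z) and the Cauchy–Schwarz inequality,
$$\|\nabla\mathcal L\|^2\ge\lambda\sum_j\|q_j\|^2,\qquad\sum_j\|q_j\|\le\sqrt{n/\lambda}\,\|\nabla\mathcal L\|.\tag{14}$$
By (4), each sample satisfies an approximate Euler identity:
$$|\ell_j'f_j-\langle q_j,Uz_j\rangle|\le\rho P^2\|q_j\|.\tag{15}$$

*Proof of (5).* Let $r=(\sum_j\ell_j'^2)^{1/2}$. For the squared loss, $r=\sqrt{2\mathcal L}$. For the logistic loss, some $j$ has $\mathcal L_j\ge\alpha/n$, and then $|\ell_j'|=1-e^{-\mathcal L_j}\ge\alpha/(2n)$. Since $\sqrt{\mathcal L}\le Q^2$, in both cases $r\ge\alpha\sqrt{\mathcal L}/(2nQ^2)$. By (14) and (4),
$$\|\nabla\mathcal L\|\ge\frac{\sqrt\lambda\,e^sr}P\ge\frac{e^{s+3B^2}}2\cdot\frac{\sqrt{\mathcal L}}{Q^3}.$$
By (13), $e^{s+3B^2}/2\ge\max\{1,e^s\}$.

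*Proof of (6).* We claim that both losses satisfy
$$\min\{\ell_j(u),\ |\ell_j(u)-\ell_j(0)|\}\le4\,|u\,\ell_j'(u)|\qquad(u\in\mathbb R).\tag{16}$$
Consider the squared loss. If $|u-y_j|\le|u|$, then $\ell_j(u)\le\frac12|u||u-y_j|$. Otherwise $|u-2y_j|\le3|u-y_j|$, and so
$$|\ell_j(u)-\ell_j(0)|=\tfrac12|u||u-2y_j|\le\tfrac32|u||u-y_j|.$$
For the logistic loss we may take $y_j=1$. If $u\ge1$, then $\ell_j(u)\le e^{-u}\le2u|\ell_j'(u)|$. If $u<1$, then $|\ell_j'(u)|\ge\frac14$ and $|\ell_j(u)-\ell_j(0)|\le|u|$. This proves (16).

Round each $\mathcal L_j$ to the nearer of $0$ and $\ell_j(0)$. The rounded values sum to an element of $\mathcal V$. Using (16), then (15) with $\rho P^2\le1$, and then (13) and (14), we get
$$\operatorname{dist}(\mathcal L,\mathcal V)\le4\sum_j|\ell_j'f_j|\le4(\|U\|_F+1)\sum_j\|q_j\|\le K\|\nabla\mathcal L\|.$$

*Proof of (7).* Since $\partial_sf_j=f_j$,
$$\langle\nabla C,\nabla\mathcal L\rangle=2\sum_j\big(\langle q_j,Uz_j\rangle-\ell_j'f_j\big).$$
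Now apply (15), (14) and $P^2\sqrt{n/\lambda}\le Q^2$. ∎

**Proof of Lemma 5.3.** Let $F(r)=\min\{K/r,\ Q^3/\sqrt r\}$ for $0<r\le Q^4$, and $F(r)=0$ for $r>Q^4$. Since $0\in\mathcal V$, we have $\operatorname{dist}(u,\mathcal V)\le u$. Hence, for $u\in(0,Q^4]\setminus\mathcal V$,
$$\frac1{\psi(u)}\le F(\operatorname{dist}(u,\mathcal V))\le\sum_{\nu\in\mathcal V}F(|u-\nu|).$$
Splitting the integral at $r=Q^{-6}$ gives $\int_0^\infty F\le2+10K\log Q\le12K\log Q$. By (1),
$$\int_0^{Q^4}\frac{du}{\psi(u)}\le24NK\log Q=480N\sqrt{n/\lambda}\,(\log Q)^{3/2}\le\frac R{16}.\qquad∎$$

**Proof of Lemma 5.4.** Both losses satisfy $\ell_j'^2\le2\ell_j$, $|\ell_j'(u)|\le|u|+B$ and $|\ell_j''|\le1$. By Lemma 5.1 and $e^s\le Q^6$,
$$\sum_j\|\nabla\mathcal L_j\|\le\sqrt{2n\mathcal L}\,Q^6P^6\le Q^{12}\sqrt{\mathcal L}.$$
The first claim follows from $\mathcal L\le Q^4$ and (5). Within distance $\frac12$ of $\theta$,
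$$\|\nabla^2\mathcal L_j\|\le\|\nabla f_j\|^2+|\ell_j'|\,\|\nabla^2f_j\|\le Q^{12}P^{12}+2\beta Q^{12}P^{18}\le\beta Q^{30}/n.\qquad∎$$

## 6 Conclusion

Deep reversible networks can be trained to arbitrarily small loss without large width, randomness or a good starting point. Homogeneity confines slow progress to the vicinity of finitely many loss values. Reversibility ensures that crossing each of them costs only a polylogarithmic length.

The result has limits. The proof needs a scalar output, bias-free layers, the exponential output scale, and either independent inputs or one wide layer. The discrete-time theorem needs a smoothed activation and very small steps, and it shows no advantage of clipping over gradient descent. For general real labels, $N$ and the time bound can be exponential in $n$.

For ordinary residual and feedforward networks, which have $b=0$, Section 3 shows that convergence from every initialization is false. We leave open whether this length argument extends to them under random initialization, and whether it extends to Adam, multiclass outputs or attention layers.

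## Appendix A: A Proof of the Step Estimate for Shuffled SGD

We prove (8) by the standard comparison of an epoch with a full gradient step (see Bertsekas and Tsitsiklis, 2000). Let $\theta_t$ be admissible and put $G=\sum_j\|\nabla\mathcal L_j(\theta_t)\|$. By Lemma 5.4, $2\eta_tG\le\frac12$.

We claim that every iterate within the epoch is at distance at most $2\eta_tG$ from $\theta_t$. Suppose this holds so far. Each sample gradient used up to and including the next update differs from its value at $\theta_t$ by at most $(H/n)\,2\eta_tG$. Each sample is used at most once. So the next iterate is within
$$\eta_t(G+2\eta_tHG)\le2\eta_tG$$
of $\theta_t$, which proves the claim.

Over the whole epoch, each sample is used exactly once. The total error therefore satisfies
$$\|e_t\|\le2\eta_tHG\le2Q^{-20}Q^{15}g_t\le g_t/Q.\qquad∎$$

## Appendix B: The Chain Rule and the Existence of the ReLU Flow

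**Chain rule.** This is a special case of the calculus of Bolte and Pauwels (2021), and it has a short direct proof. If $u(t)$ is Lipschitz, then $u'$ and $(\sigma\circ u)'$ both vanish almost everywhere on $\{u=0\}$. So $(\sigma\circ u)'=\sigma'(u)u'$ almost everywhere, whatever value is assigned to $\sigma'(0)$.

Apply this to every neuron and sample along a locally Lipschitz curve $\theta(t)$ with $v(t)\ne0$. For almost every $t$,
$$\frac d{dt}\mathcal L(\theta(t))=\langle G,\theta'(t)\rangle\quad\text{for every backpropagation gradient }G\text{ at }\theta(t).\tag{17}$$
For a gradient flow, this gives $\mathcal L'=-\|\theta'\|^2$.

**Existence.** Let $\mathcal L^k$ be the loss with the softplus activation of sharpness $k$, and let $\theta^k$ be its gradient flow from $\theta_0$. Along this flow $\|v\|=1$, and the energy identity gives $\|\theta^k(t)-\theta_0\|^2\le t\,\mathcal L^k(\theta_0)$. So the flow exists for all time.

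The softplus derivatives lie in $[0,1]$. Hence, on each interval $[0,T]$, the curves $\theta^k$ are Lipschitz uniformly in $k$. Along a subsequence they converge locally uniformly to a locally Lipschitz curve $\theta$, and $(\theta^k)'\rightharpoonup\theta'$ weakly in $L^2(0,T)$ for every $T$.

For each $t$, every limit point of the bounded sequence $\nabla\mathcal L^k(\theta^k(t))$ is a backpropagation gradient at $\theta(t)$. Indeed, the hidden states converge, and so do the activation derivatives at neurons with nonzero limiting preactivation. The remaining activation derivatives converge in $[0,1]$ along a further subsequence.

By (17), therefore, $\langle(\theta^k)',\theta'\rangle\to-\frac d{dt}\mathcal L(\theta)$ almost everywhere and boundedly. Integrating, and using weak convergence, we obtain
$$\int_0^T\|\theta'\|^2=\mathcal L(\theta_0)-\mathcal L(\theta(T))=\lim_k\big[\mathcal L^k(\theta_0)-\mathcal L^k(\theta^k(T))\big]=\lim_k\int_0^T\|(\theta^k)'\|^2 .$$
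Weak convergence together with convergence of norms gives strong convergence in $L^2(0,T)$. Along a further subsequence, $(\theta^k)'(t)\to\theta'(t)$ almost everywhere. Thus $-\theta'(t)$ is a backpropagation gradient for almost every $t$. ∎
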